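\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\sgn{\mathrm{sgn}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\bra{\langle}
\def\ket{\rangle}
\def\ox{\otimes}
\def\wh{\widehat}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\fA{\mathfrak{A}}
\def\fd{\mathfrak{d}}

\title{\LARGE \bf System-Independent Finite Models of Quantum Wiener Processes: Exact Order Three in the Vacuum and Finite-Level Cubature of Every Order at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a quantum Wiener process can be replaced with finitely many quantum degrees of freedom, chosen without knowledge of the system it drives. The error is that of the reduced dynamics, in the worst case over finite-level systems with bounded generators, which may also be coupled to other Markovian environments. For vacuum fields on the unit time interval, the least error attainable with $N$ linearly coupled oscillators, over all time-varying couplings and all initial states, is of exact order $N^{-3}$. For other Gaussian white noise states, the same holds up to a logarithmic factor. The quantum Karhunen-Loeve expansion, like every orthogonal expansion, has error at least of order $N^{-1}$. For repeated interactions with finite-level ancillas of a fixed, sufficiently large dimension, we establish a dichotomy. If the quantum Ito matrix is singular, as in the vacuum, the best order is exactly three. If it is nonsingular, as at any positive temperature, every order is attained by a quantum counterpart of cubature on Wiener space.
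\end{abstract}

\section{INTRODUCTION}

In the Hudson-Parthasarathy calculus \cite{HP}, the environment of an open quantum system is a quantum Wiener process, which has infinitely many degrees of freedom on any time interval. Vladimirov, Petersen and James \cite{VPJ19} resolved this process into a sequence of independent oscillators by a quantum Karhunen-Loeve (QKL) expansion. They proposed such expansions as a meshless way of reducing continuous-time problems to finitely many quantum variables, and developed the idea for linear systems and their quadratic-exponential costs \cite{VPJ19,VPJ21}.

The expansion of the Wiener process does not involve the system. Its truncation is therefore a finite model of the noise, which can be connected to any system, linear or not. This raises the question of how good such a model can be. The Karhunen-Loeve basis is optimal in the mean square sense, but what matters for simulation and control is the effect of the noise on the system.

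The classical problem has no order barrier. Cubature on Wiener space, introduced by Lyons and Victoir \cite{LV}, reproduces the expected iterated integrals of Brownian motion up to any degree with finitely many paths. It yields system-independent weak approximations of every order; see \cite{HT} for existence with an unaltered time variable, and \cite{NV,FHLL} for explicit schemes.

In the quantum case, convergence is known for smoothed fields \cite{G} and for repeated interaction, or collision, models \cite{AP,BH,CLGP}. The standard collision model with $n$ ancillas has error $O(T^2/n)$ over a horizon $T$ \cite{PSW}. Higher accuracy has been obtained by building the interaction from the complete generator of the given system \cite{DLL}, and by interpolation between different step sizes \cite{Int}. Finite-mode approximations of baths with memory are studied in \cite{WCP,TMC,HDW} and, through the eigenfunctions of the correlation kernel, in \cite{CC}. Known obstructions include the need for unbounded Hamiltonians in dilations of exponential decay \cite{CW,BFH}, and the second-order barrier for splitting methods with positive steps \cite{Sh,Su}. To our knowledge, the optimal order of a system-independent finite model of quantum white noise has not been determined.

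We determine it for the worst-case error in the reduced dynamics of finite-level systems with bounded generators. The systems may have further dissipation of their own, as they do when they are monitored or belong to a network. No limit is placed on the coupling strength of the model. The results are as follows.

\emph{Oscillators.} On the unit time interval, a nonorthogonal expansion with $N$ oscillators has error $O(N^{-3})$, whereas all orthogonal expansions have error at least $c/N$. No linear coupling to $N$ oscillators in any state, Gaussian or not, has error below $cN^{-3}$ for vacuum fields. For other Gaussian white noise states, this lower bound holds up to a logarithm.

\emph{Finite-level ancillas.} If the Ito matrix is singular, then, for $T\geq1$, small $\eps$ and a fixed, sufficiently large ancilla dimension, the number of collisions needed for error $\eps$ is of exact order $T^{4/3}\eps^{-1/3}$. If the Ito matrix is nonsingular, there are collision models of every order, with a dimension depending on the order. Thus the Lyons-Victoir theorem extends to quantum noise at every positive temperature and fails at zero temperature.

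Section~\ref{sec:mod} specifies the models and the error. Section~\ref{sec:up} constructs the third-order expansion. Section~\ref{sec:low} proves the lower bounds for oscillators. Sections~\ref{sec:sing} and \ref{sec:cub} treat collision models for singular and nonsingular Ito matrices. Section~\ref{sec:conc} summarises the results and their limitations.

\section{FINITE MODELS OF QUANTUM WIENER PROCESSES}
\label{sec:mod}

Let $W$ be a vector of an even number $m$ of self-adjoint quantum Wiener processes in a zero-mean Gaussian state with
$$
 \rd W\rd W^\rT=\Omega\,\rd t,\qquad \Omega=V+iJ\succeq0 .
$$
Here $V$ is real symmetric, $J:=\bJ\ox I_{m/2}$ and $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Since $J$ is nonsingular, $V\succ0$. The vacuum has $V=I_m$, and its Ito matrix $\Omega$ is singular. A thermal state has $V=(2\bar n+1)I_m$ with $\bar n>0$, so that $\Omega\succ0$. Throughout, $c$ and $C$ are positive constants which depend only on $\Omega$ and on their subscripts, if any.

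A \emph{system} consists of a finite-dimensional Hilbert space, a Lindblad generator $\cL_0$, and a vector $L$ of self-adjoint operators $L_1,\ldots,L_m$ of coupling to $W$. The generator $\cL_0$ accounts for the Hamiltonian and any other fields. The reduced state evolves by $\re^{t(\cL_0+\cD)}$, where
$$
 \cD(\rho):=\sum_{j,k}\Omega_{jk}\big(L_k\rho L_j-\tfrac12L_jL_k\rho-\tfrac12\rho L_jL_k\big).
$$
The system is \emph{admissible} if $\|L_j\|\leq1$ for all $j$ and $\|\cL_0\|_\diamond\leq1$, where $\|\cdot\|_\diamond$ is the diamond norm.

A \emph{model} of $W$ on $[0,T]$ is a vector $\wh W(t)$ of $m$ self-adjoint operators on an auxiliary space, with time derivative $B(t)$, together with a density operator $\varpi$ on that space. The joint state starts from $\rho\ox\varpi$ and obeys
\begin{equation}\label{joint}
 \dot\varrho=\cL_0(\varrho)-i\sum_j[L_j\ox B_j(t),\varrho].
\end{equation}
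Let $\Phi_T(\rho)$ be the reduced system state at time $T$. The \emph{error} of the model is
\begin{equation}\label{err}
 \eps:=\sup\big\|\Phi_T-\re^{T(\cL_0+\cD)}\big\|_\diamond ,
\end{equation}
where the supremum is over admissible systems of all dimensions. We consider two classes of models.

An \emph{$N$-mode model} has $\wh W(t)=F(t)\zeta$. Here $\zeta$ consists of the positions and momenta of $N$ oscillators, $F:[0,T]\to\mR^{m\times2N}$ is absolutely continuous, and $\varpi$ is arbitrary. A time-varying quadratic Hamiltonian of the oscillators can be absorbed in $F$. The Hamiltonian in (\ref{joint}) generates a unitary propagator by its Dyson series on finite-particle vectors, and $\cL_0$ is a bounded perturbation. A particular case is a \emph{scalar expansion}
\begin{equation}\label{scal}
 \wh W(t)=\sum_{k=1}^\nu\gamma_k(t)w_k,\qquad \bE(w_jw_k^\rT)=\delta_{jk}\Omega,
\end{equation}
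with real functions $\gamma_k$ and zero-mean jointly Gaussian vectors $w_k$, for which $N=\nu m/2$. It is \emph{orthogonal} if the derivatives $\dot\gamma_k$ are orthonormal in $L^2[0,T]$. Up to an additive constant, the truncated QKL expansion of \cite{VPJ19} is the orthogonal expansion with $\dot\gamma_k(t)=\sqrt{2/T}\cos(\pi(k-\frac12)t/T)$.

An \emph{$(n,D)$ collision model} divides $[0,T]$ into $n$ intervals and assigns to each an ancilla of dimension at most $D$. The ancillas are in a product state. On each interval, the $B_j(t)$ are integrable Hermitian matrix functions acting on its ancilla.

The Dyson series of (\ref{joint}) can be written without reference to the system. Let $\tau,x_1,\ldots,x_m,y_1,\ldots,y_m$ be noncommuting letters, with $\tau$ of weight two and the others of weight one. Put
$$
 \cG(B)\varrho:=\sum_j(x_jB_j\varrho+y_j\varrho B_j),
$$
where $\varrho$ is a formal series with operator coefficients, and the letters commute with the operators. The \emph{moment series} of a model on $[0,1]$ is
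\begin{equation}\label{mu}
 \mu:=\Tr\varrho(1),\qquad \dot\varrho=(\tau+\cG(B(t)))\varrho,\quad \varrho(0)=\varpi .
\end{equation}
It will be used only for Gaussian and finite-level models. For a Hermitian matrix $\Xi$, let
$$
 \fd_\Xi:=\tfrac12\sum_{j,k}(x_j+y_j)(\Xi_{jk}x_k+\Xi_{kj}y_k).
$$
Replace $\tau$, $x_j$, $y_j$ with the maps $h\cL_0$, $\rho\mapsto-i\sqrt hL_j\rho$ and $\rho\mapsto i\sqrt h\rho L_j$. Then $\mu$ becomes the map $\Phi_h$ of the rescaled model $\sqrt h\,\wh W(t/h)$, while
$$
 \mu_*:=\re^{\tau+\fd_\Omega}
$$
becomes $\re^{h(\cL_0+\cD)}$. If $n$ independent copies of the rescaled model are used in succession, with $h=T/n$, then $\Phi_T=\Phi_h^n$. Quantum channels have unit diamond norm, and hence
\begin{equation}\label{tele}
 \big\|\Phi_T-\re^{T(\cL_0+\cD)}\big\|_\diamond\leq n\big\|\Phi_h-\re^{h(\cL_0+\cD)}\big\|_\diamond .
\end{equation}

\section{A THIRD-ORDER EXPANSION}
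\label{sec:up}

We use three standard facts on the signature of a path, that is, its sequence of iterated integrals \cite[Chs. 7, 13]{FV}. Signatures multiply under concatenation, and their logarithms are Lie series. Every Lie polynomial is the truncated log-signature of a polygonal path (Chow's theorem). The iterated integrals of the dyadic polygonal interpolations of Brownian motion converge, with all moments, to the Stratonovich integrals.

In the next lemma, an integration against the first coordinate of a path has weight two, and any other has weight one. The first coordinate serves as a clock. Since it must be monotone, Chow's theorem alone does not give the result; see \cite[Proposition 13]{HT}.

\begin{lem}\label{lem:cell}
There is a Lipschitz path $(\gamma_0,\gamma):[0,1]\to\mR\times\mR^6$ from the origin, with $\gamma_0$ nondecreasing and $\gamma_0(1)=1$, which has the following property. Let $G$ be a $3\times6$ matrix of independent standard normal variables, and let $b$ be a standard Brownian motion in $\mR^3$. Then the iterated integrals of $(\gamma_0,G\gamma)$ of weight at most six have the same expectations as the Stratonovich iterated integrals of $(t,b(t))$.\hfill$\square$
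\end{lem}
\begin{proof}
\emph{Step 1: sufficient conditions.} Let $\lambda_k(u)$ be the component of degree $k$ of the log-signature of $\gamma$, stopped at the last moment when $\gamma_0=u$. Write
$$
 z:=\lambda_1,\quad A:=\lambda_2,\quad e:=z(1),\quad \bar z:=\int_0^1z(u)\rd u .
$$
Let $\theta$ be the contraction of $\lambda_3$ over its first two indices. Tensors carry the Euclidean norm.

An iterated integral with $l$ integrations against $\gamma_0$ is the integral over $u_1<\cdots<u_l$ of a universal polynomial in the tensors $G^{\ox k}\lambda_k(u_i)$ and $G^{\ox k}\lambda_k(1)$. Its total tensor degree is at most $6-2l$. By Wick's theorem, its expectation is a universal combination of complete contractions of products of the $\lambda_k$. It suffices to give the integrals of these contractions their Brownian values. By these we mean their limits along the polygonal interpolations of $b$, which have the same form, with $z(u)$ the projection of $1_{[0,u]}$ onto a space of step functions.

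In this limit, $z(u)=1_{[0,u]}$, and the Baker-Campbell-Hausdorff formula gives $\theta(u)=\frac u{12}z(u)$. The tensors $A(u)$ and $\lambda_3(u)$ have the kernels
$$
 \tfrac12\sgn(t_2-t_1),\qquad \tfrac14\sgn(t_2-t_1)\sgn(t_3-t_2)+\tfrac1{12}
$$
on $[0,u]^2$ and $[0,u]^3$. Hence the Brownian values satisfy, for $0<u\leq1$,
\begin{align}
 &|z(u)|^2=\bra z(u),e\ket=u,\qquad |\bar z|^2=\tfrac13,\label{c1}\\
 &A(u)(e,\cdot)=\tfrac u2z(u)-{\textstyle\int_0^u}z,\label{c2}\\
 &|A(1)|^2=\tfrac14,\quad {\textstyle\int_0^1}|A|^2={\textstyle\int_0^1}\bra A,A(1)\ket=\tfrac1{12},\label{c3}\\
 &{\textstyle\int_0^1}\bra\theta,e\ket={\textstyle\int_0^1}\bra\theta,z\ket=\tfrac1{36},\label{c4}\\
 &\theta(1)=\tfrac e{12},\quad |\lambda_3(1)|^2=\tfrac1{18},\quad \bra\lambda_3(1),A(1)\ox e\ket=0.\label{c5}
\end{align}
Put $S_0:=1$, $S_1:=e$ and $S_2:=\frac12e\ox e+A(1)$. We add the requirement

(H) for $k=4,5,6$, the $15$ complete contractions of $\lambda_k(1)\ox S_{6-k}$ have their Brownian values.

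Conditions (\ref{c1})--(\ref{c5}) and (H) are sufficient. To see this, note that a Lie tensor of degree $k$ is multiplied by $(-1)^{k-1}$ when its indices are reversed. Hence $A$ is antisymmetric, and all complete contractions of $\lambda_4$ vanish. The cyclic sum of $\lambda_3$ also vanishes. Consequently, all traces of $\lambda_3$ are fixed multiples of $\theta$. Its contractions over three indices with itself and with $A\ox e$ are fixed multiples of $|\lambda_3|^2$ and $\bra\lambda_3,A\ox e\ket$.

For $l=2$, only inner products of $z(u_1),z(u_2),e$ occur, and their integrals are determined by (\ref{c1}). For $l=1$ and $l=0$, the only nonzero contractions not given directly by the conditions are
$$
 {\textstyle\int_0^1}A(u)(e,z(u))\rd u,\quad A(1)(e,\bar z),\quad |A(1)(e,\cdot)|^2 .
$$
By (\ref{c1}) and (\ref{c2}), they equal $\frac16-\frac12|\bar z|^2$, $\frac14-|\bar z|^2$ and $|\bar z|^2-\frac14$, so they are determined as well.

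\emph{Step 2: degrees one and two.} Let $e,f_1,\ldots,f_5$ be an orthonormal basis of $\mR^6$, and let $\mathcal F$ be the span of $f_1,f_2,f_3$. Choose unit vectors $n_1,n_2\in\mathcal F$ with
$$
 \bra n_1,n_2\ket=\kappa:=\tfrac{32}{3\pi^2}-1\in(0,1).
$$
While the clock runs, the path follows the circular arcs
$$
 z(u)=ue+\beta(u),\qquad \beta(u):=\sqrt{u(1-u)}\,n_i,
$$
with $i=1$ for $u<\frac12$ and $i=2$ for $u\geq\frac12$. At $u=0,\frac12,1$, the clock pauses and polygonal pieces are inserted. By Chow's theorem, the log-signature at the end of each piece can be prescribed up to degree six.

Let $P(u):=\int_0^u\beta-\frac u2\beta(u)$. Then $P(1)=\frac\pi{16}(n_1+n_2)$ and $|P(1)|^2=\frac1{12}$. Since $\bar z=\frac12e+P(1)$, condition (\ref{c1}) holds. Along either arc, $\rd A=\rd P\ox e-e\ox\rd P$. Therefore, for any antisymmetric $a_0,a_1\in\mathcal F\ox\mathcal F$, the pieces can be chosen so that
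$$
 A(u)=P(u)\ox e-e\ox P(u)+\begin{cases}a_0,&u<1,\\ a_1,&u=1.\end{cases}
$$
This gives (\ref{c2}). We have $\int_0^1P=\int_0^1(1-\frac32u)\beta(u)\rd u$, and $\bra\beta(u),P(1)\ket$ is symmetric about $u=\frac12$. Hence $\int_0^1\bra P,P(1)\ket=\frac1{48}$, and (\ref{c3}) becomes
$$
 |a_1|^2=\tfrac1{12},\quad \bra a_0,a_1\ket=\tfrac1{24},\quad |a_0|^2=\tfrac1{12}-2{\textstyle\int_0^1}|P|^2 .
$$
These equations are solvable if $\int_0^1|P|^2\leq\frac1{32}$. Put $u=\frac12(1-\cos\psi)$ and $s=\frac18(\psi-\sin\psi)$. Then $P=sn_1$ on the first arc, and $P=sn_2+\frac\pi{16}(n_1-n_2)$ on the second. Integration yields
$$
 \int_0^1|P|^2=\frac{3\pi^2-16}{768}+(1-\kappa)\frac{\pi(4-\pi)}{512}<0.024<\frac1{32}.
$$

\emph{Step 3: degree three.} Adding a Lie tensor of degree three to the log-signature of the first piece adds the same tensor to $\lambda_3(u)$ for all $u<1$, without changing $z$ or $A$. For a unit vector $f\perp v$, the tensor $[f,[f,v]]$ has trace $v$ and squared norm $6|v|^2$. Thus $\theta$ can be shifted by any constant vector. Since $e$ and $\bar z$ are linearly independent, (\ref{c4}) can be met.

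Use the last piece to set $\lambda_3(1)=\sum_{i=1}^2\alpha_i[f_i,[f_i,e]]$, where $\alpha_{1,2}=\frac1{24}\pm\sqrt{5/1728}$. Then $\alpha_1+\alpha_2=\frac1{12}$ and $6(\alpha_1^2+\alpha_2^2)=\frac1{18}$. Together with the antisymmetry of $A(1)$, this gives (\ref{c5}).

\emph{Step 4: degrees four to six.} For each $k=4,5,6$, the $15$ contractions of $X\ox S_{6-k}$ are linearly independent functionals of $X\in(\mR^6)^{\ox k}$. Indeed, for each pairing of the six indices, there is an $X$ on which only that contraction is nonzero. For $k=6$, place $e,f_4,f_5$ on the three pairs. For $k=5$, place $e$ on the partner of index six, and $f_4,f_5$ on the other pairs. For $k=4$, if indices five and six are paired, place $f_4,f_5$ on the other pairs. Otherwise, place $f_4$ on the internal pair, and a matrix $Z$ on the partners of five and six. Here $Z$ is supported on $\mR e\oplus\mathcal F$ and satisfies $\bra Z,S_2\ket=1$ and $\bra Z,S_2^\rT\ket=\Tr Z=0$. It exists because $S_2$, $S_2^\rT$ and the identity on that space are linearly independent.

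Hence some tensor $X$ has the Brownian contractions. The Dynkin projection onto Lie tensors is a linear combination of permutations of the $k$ indices, so it induces a fixed linear map on the $15$ contractions. The Brownian values are fixed by this map, being limits of values given by Lie tensors. The projection of $X$ therefore also has these values. We prescribe it as $\lambda_k(1)$, which gives (H). The path has finite length, and we parameterise it proportionally to arc length.
\end{proof}

\begin{thm}\label{th:up}
For any $\Omega$, $T>0$ and $n\geq1$, there is a scalar expansion (\ref{scal}) with $6n$ Lipschitz functions whose error satisfies
$$
 \eps\leq CT^4n^{-3}.
$$
The same bound is attained by an $(n,D_0)$ collision model, where $D_0$ depends only on $m$.\hfill$\square$
\end{thm}
\begin{proof}
Since $\eps\leq2$, we can assume that $h:=T/n\leq1$. Replace the clock of Lemma~\ref{lem:cell} with the strictly increasing function $(1-h^2)\gamma_0(s)+h^2s$, and use it as time. This turns $\gamma$ into a Lipschitz function on $[0,1]$, whose length does not depend on $h$. Consider the corresponding six-term expansion (\ref{scal}). It satisfies
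$$
 \bE(B(t)B(t')^\rT)=K(t,t')\Omega,\qquad K(t,t'):=\bra\dot\gamma(t),\dot\gamma(t')\ket .
$$

By Wick's theorem, the coefficient in $\mu$ of a word with $l$ letters $\tau$ and $2k$ other letters is a sum over the pairings of the latter. Words of odd weight do not occur. A pair whose later letter has index $j$ contributes the factor $\Omega_{jj'}$ if its earlier letter is $x_{j'}$, and $\Omega_{j'j}$ if that letter is $y_{j'}$. The product of these factors is multiplied by the time-ordered integral of the product of the kernels $K$ over the pairs.

For $k+l\leq3$, this integral is an expected iterated integral of the kind in Lemma~\ref{lem:cell}, in which each pair is given its own coordinate of $\mR^3$. With the original clock, it therefore has the Brownian value. This is $2^{-k}/(k+l)!$ if every pair consists of adjacent letters, and zero otherwise \cite{LV}. These values give precisely the coefficients of $\mu_*$. The change of clock alters them by $O(h^2)$, and only when $k,l\geq1$. After rescaling, such words carry the factor $h^{k+l}\leq h^2$, so their contribution to the error is $O(h^4)$.

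For arbitrary $k,l$, the corresponding terms of $\Phi_h$ have total norm at most
$$
 \frac{(Ch)^k(2k-1)!!}{(2k)!}\,\frac{h^l}{l!}=\frac{(Ch/2)^k}{k!}\,\frac{h^l}{l!}.
$$
The terms with $k+l\geq4$ thus sum to $O(h^4)$, as do those of $\re^{h(\cL_0+\cD)}$. The first assertion follows from (\ref{tele}).

For the second, realise $w_1,\ldots,w_6$ as field operators in the vacuum of the Fock space over $\mC^{6m}$. Compress them to the subspace with at most three quanta. This preserves all moments of order at most seven, and hence $\mu$ up to weight seven. The compressed operators are bounded, so the remaining terms are again $O(h^4)$.
\end{proof}

The proof uses the Lindblad form of $\cL_0$ only in (\ref{tele}). For $n\geq T$, the bound persists, with a factor $\re^{CT}$, for any linear map $\cL_0$ of diamond norm at most one. This includes the tilted generators of time-ordered risk-sensitive costs \cite{J}.

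\section{LOWER BOUNDS FOR OSCILLATOR MODELS}
\label{sec:low}

The commutator kernel of an $N$-mode model has rank at most $2N$, whatever the state. The commutator kernel of $W$ is proportional to $\min(u,v)$. Its eigenvalues on $[0,1]$ are the Karhunen-Loeve eigenvalues $\pi^{-2}(k-\frac12)^{-2}$, and the sum of their squares over $k>N$ is of order $N^{-3}$. We will show that bounded systems detect this squared distance. They do so only in a truncated form, for which we write
$$
 [X]:=\min(1,|X|^2).
$$

\begin{lem}\label{lem:rank}
If $\Gamma(u,v)=\sum_{k=1}^R\varphi_k(u)\psi_k(v)$, with $R\geq1$ and measurable complex functions $\varphi_k,\psi_k$, then
$$
 \int_{[0,1]^2}[\Gamma(u,v)-\min(u,v)]\,\rd u\rd v\geq2^{-14}R^{-3}.
$$
\hfill$\square$
\end{lem}
\begin{proof}
Let $n:=4R$, $u_i:=(i+\alpha)/n$ and $v_j:=(j+\beta)/n$, where $0\leq i,j<n$ and $\alpha,\beta\in[0,\frac12]$. Let $Q$ be the $2R\times n$ matrix which maps a vector $\xi$ to the differences $(\xi_{2i+1}-\xi_{2i})/\sqrt2$. Its rows are orthonormal, and
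$$
 Q\,(\min(u_i,v_j))\,Q^\rT=\frac{1-|\alpha-\beta|}{2n}I_{2R}.
$$
The squared Frobenius distance from this matrix to any matrix of rank at most $R$ is at least $R/(4n)^2=1/(64n)$. Hence the sum of the integrand over the grid is at least $1/(64n)$. Integration over $\alpha,\beta$ shows that $n^2$ times the integral is at least $1/(256n)$.
\end{proof}

\begin{thm}\label{th:low}
Let $T=1$.
\begin{itemize}
\item[(i)] For vacuum fields, every $N$-mode model has $\eps\geq cN^{-3}$.
\item[(ii)] For any $\Omega$, every $N$-mode model with $N\geq2$ has $\eps\geq cN^{-3}(\ln N)^{-5/2}$.
\item[(iii)] For any $\Omega$, every orthogonal expansion with $\nu$ terms has $\eps\geq c/\nu$.\hfill$\square$
\end{itemize}
\end{thm}
\begin{proof}
We couple the test systems to one conjugate pair of channels only, and so can take $m=2$ and $J=\bJ$. Write $[B(t),B(t')^\rT]=2i\Lambda(t,t')$. For step functions $f,g:[0,1]\to\mR^2$, put
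\begin{align*}
 \Theta(f,g)&:=\int_{t'<t}f(t)^\rT\Lambda(t,t')g(t')\,\rd t'\rd t,\\
 \wh I(f,g)&:=\re^{-i\Theta(f,g)}\,\bE\re^{-i\int f^\rT\rd\wh W},\\
 I(f,g)&:=\exp\Big(-\tfrac12\int_0^1(f^\rT Vf+if^\rT\bJ g)\rd t\Big).
\end{align*}

\emph{Step 1: test systems.} Take a qubit and a classical counter with states $0,1,2,3$, which advances at rate $r$. Let $L$ be diagonal, with values $\xi,\xi'\in\mR^2$ on the two qubit levels, depending on the counter. For given jump times, $\xi$ and $\xi'$ are step functions. The propagator of the oscillators on the first level is
$$
 U(\xi)=\exp\Big(-i\int\xi^\rT\rd\wh W-i\Theta(\xi,\xi)\Big).
$$
By the Weyl relations, the off-diagonal entry of the qubit state is multiplied by $\bE(U(\xi')^\dagger U(\xi))=\wh I(f,g)$, where $f=\xi-\xi'$ and $g=\xi+\xi'$. Under $\cD$, it is multiplied by $I(f,g)$. Counter-dependent dephasing and detuning in $\cL_0$ supply a further factor $\exp\int_0^1(z-r)\rd t$, for any complex $z$ with $|z|\leq r$.

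Fix $0<r\leq\min(\frac1{11},\|V\|^{-1})$ so small that these systems are admissible whenever $|f|,|g|,|z|\leq r$. Start the counter at $0$ and select its final value $k\leq2$. The jump times then have the constant density $r^k\re^{-r}$, so (\ref{err}) implies
\begin{equation}\label{test}
 \Big|\int_{0<t_1<\cdots<t_k<1}\re^{\int z}\big(\wh I(f,g)-I(f,g)\big)\Big|\leq C\eps .
\end{equation}
Here $f,g,z$ take prescribed values between the successive jump times. We can take $z=0$, or choose $z$ so that $\re^{\int z}=1/I(f,g)$.

\emph{Step 2: the commutator of an increment.} Let $Y_v:=\wh W(1)-\wh W(v)$, $\chi_v(a):=\bE\re^{-ia^\rT Y_v}$ and
$$
 E_v:=\int_{v<t'<t<1}\Lambda(t,t')\,\rd t'\rd t-\tfrac12(1-v)\bJ .
$$
Since $\Lambda(t,t')=-\Lambda(t',t)^\rT$, we have $[Y_v,Y_v^\rT]=2i\sigma_v\bJ$, where
$$
 \sigma_v=1-v+\eta_v,\qquad \eta_v:=(E_v)_{12}-(E_v)_{21}.
$$
Apply (\ref{test}) with $\re^{\int z}=1/I$ and constant $f=a$, first for $k=0$ and $g=0$, and then for $k=1$ and $g=b1_{[v,1]}$. The expectation in $\wh I$ is the same in both cases. Eliminating it gives
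$$
 \Big|\int_0^1\re^{-ia^\rT E_vb}\rd v-1\Big|\leq C\eps,\qquad |a|,|b|\leq r .
$$
Take $a,b$ along the coordinate axes. Average the real part over the length of $b$, using
\begin{equation}\label{cos}
 \int_0^1(1-\cos\beta x)\rd\beta\geq\tfrac17[x].
\end{equation}
For the imaginary part, use $|\sin x-x|\leq x^2$. With $\cE:=\{v:|E_v|\leq\frac12\}$, we obtain
\begin{equation}\label{Ev}
 \int_0^1[E_v]\rd v\leq C\eps,\qquad \Big|\int_\cE\eta_v\rd v\Big|\leq C\eps .
\end{equation}
In particular, the complement of $\cE$ has measure at most $C\eps$.

For an orthogonal expansion, let $\Pi$ be the projection onto the span of the $\dot\gamma_k$. Then $-\eta_v=\|1_{[v,1]}-\Pi1_{[v,1]}\|^2\in[0,1]$. By (\ref{Ev}) and the Ky Fan principle for the kernel $\min(t,t')$,
$$
 C\eps\geq-\int_0^1\eta_v\rd v\geq\sum_{k>\nu}\frac1{\pi^2(k-\frac12)^2}.
$$
This proves (iii).

\emph{Step 3: the characteristic function is mostly positive.} Let $e_1,e_2$ be the coordinate vectors. We claim that
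\begin{equation}\label{pos}
 \Re\chi_v(\alpha e_j)\geq\tfrac12,\qquad j=1,2,
\end{equation}
outside a set of $v$ of measure at most $C\delta$. For vacuum fields, $\alpha=r/2$ and $\delta=\eps$. For general $\Omega$ and any integer $q\geq1$, we can take $\alpha=r/(2\pi q)$ and $\delta=\sqrt q(\eps+q^{-q})$.

Consider the vacuum first. Let $v\in\cE$, so that $|\eta_v|\leq1$ and $|\sigma_v|\leq2$. If $\sigma_v\neq0$, the average of the Weyl operator $\re^{-ia^\rT Y_v}$ over the directions of $a$ has the eigenvalues $\re^{-x/2}\mathrm L_l(x)$, $l\geq0$. Here $x=|a|^2|\sigma_v|$, and $\mathrm L_l$ are the Laguerre polynomials. They satisfy $|\mathrm L_l|\leq1$ on $[0,\frac12]$ by Sonin's argument \cite{Sz}: for $l\geq1$, the function $\mathrm L_l^2+x(\mathrm L_l')^2/l$ equals one at zero and has derivative $(2x-1)(\mathrm L_l')^2/l$. Denoting the average over the disc $|a|\leq r$ by $\mathbf M$, we conclude that
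$$
 \kappa_v:=\mathbf M\big(\chi_v(a)\re^{|a|^2(1-v)/2}\big)\leq\kappa_v':=\mathbf M\re^{-|a|^2\eta_v/2}.
$$
This also holds if $\sigma_v=0$, since $|\chi_v|\leq1$.

The integrals of $\kappa_v-1$ and $\kappa_v'-1$ over $\cE$ are $O(\eps)$, by (\ref{test}) with $f=a1_{[v,1]}$, $g=0$, and by (\ref{Ev}). Markov's inequality gives $\kappa_v\geq\kappa_v'-r^2$ outside a set of measure $C\eps$. For the remaining $v$, we have $\mathbf M\Re\chi_v\geq1-3r^2$. The Hilbert-Schmidt norm
$$
 \phi(a):=\|(\re^{-ia^\rT Y_v}-1)\sqrt\varpi\|_2=\sqrt{2-2\Re\chi_v(a)}
$$
thus satisfies $\mathbf M\phi^2\leq6r^2$. The Weyl relations imply
$$
 \phi(a)\leq\phi(b)+\phi(a-b)+|\sigma_v||b||a-b| .
$$
For $|a|\leq r/2$, averaging over $|b|\leq r/2$ yields $\phi(a)\leq2\sqrt{24}\,r+r^2\leq1$. This is (\ref{pos}).

For general $\Omega$, use the function
$$
 \varphi(y):=\int_0^1\sin^{2q}\Big(\frac{\beta ry}{2q}\Big)\rd\beta .
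$$
It is the Fourier transform of a measure on $[-r,r]$ of total variation at most one. For $|y|\geq\pi q/r$, it is at least $\frac12\binom{2q}q4^{-q}\geq1/(4\sqrt q)$. Its mean under a centred normal law of variance at most $\|V\|$ is at most $(r^2\|V\|/(2q))^q\leq q^{-q}$. By (\ref{test}) with $z=0$, each component of $Y_v$ satisfies
$$
 \int_0^1\mathbf P(|Y_{v,j}|\geq\pi q/r)\,\rd v\leq C\sqrt q(\eps+q^{-q}).
$$
Outside a set of measure $C\delta$, these probabilities are at most $\frac18$. Then $\Re\chi_v(\alpha e_j)\geq\frac78\cos\frac12-\frac18>\frac12$, as claimed.

\emph{Step 4: the commutator of disjoint increments.} For $u<v$, define the real matrix $R_{uv}$ by $[Y_v,(Y_u-Y_v)^\rT]=2iR_{uv}$. Apply (\ref{test}) with $k=2$, $z=0$, $f=a1_{[v,1]}$ and $g=b1_{[u,v]}$. Then $\wh I=\chi_v(a)\re^{-ia^\rT R_{uv}b}$, while $I$ does not depend on $b$. Combining the tests for $b$, $-b$ and $0$, we obtain
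$$
 \int_{u<v}\Re\chi_v(a)\big(1-\cos(a^\rT R_{uv}b)\big)\rd u\rd v\leq C\eps .
$$
In view of (\ref{pos}) and (\ref{cos}), this implies
\begin{equation}\label{Ruv}
 \int_{u<v}[R_{uv}]\,\rd u\rd v\leq C\delta\alpha^{-2}.
\end{equation}

\emph{Step 5: the rank.} The kernel $\Gamma(u,v):=\frac1{2i}[Y_{u,1},Y_{v,2}]$ has rank at most $2N$. For $u<v$,
$$
 \Gamma(u,v)=\sigma_v-(R_{uv})_{21},\qquad \Gamma(v,u)=\sigma_v+(R_{uv})_{12}.
$$
By Lemma~\ref{lem:rank}, (\ref{Ev}) and (\ref{Ruv}),
$$
 cN^{-3}\leq\int_{[0,1]^2}[\Gamma(u,v)-\min(1-u,1-v)]\leq C\delta\alpha^{-2}.
$$
This proves (i). For general $\Omega$, it reads $cN^{-3}\leq q^{5/2}(\eps+q^{-q})$, and $q=\lceil\ln N\rceil$ gives (ii) for large $N$. Smaller $N$ are covered by adding uncoupled oscillators.
\end{proof}

The counter in this proof is dissipative. For expansions of the form considered in \cite{VPJ19}, the exponent three remains optimal even when the system has no other environment.

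\begin{thm}\label{th:ham}
Let $T=1$, and let the fields be in the vacuum state. Let $\eps_0$ be the supremum in (\ref{err}) over admissible systems with $\cL_0=-i[H,\cdot]$. Then, for every $\delta>0$, each scalar expansion with $\nu$ terms has $\eps_0\geq c_\delta\nu^{-3-\delta}$.\hfill$\square$
\end{thm}
\begin{proof}
Take four levels $0,\ldots,3$. Let $L_1=\sqrt\alpha|1\ket\bra1|$ with $\alpha\in\{\frac12,1\}$, let the other couplings vanish, and let
$$
 H=z_1\big(|1\ket\bra0|+|2\ket\bra1|+|0\ket\bra1|+|1\ket\bra2|\big)+z_2|1\ket\bra1| .
$$
Both $\wh W_1$ and $W_1$ are classical Gaussian processes. Either evolution therefore maps $|0\ket\bra3|$ to $(\bE U)|0\ket\bra3|$, where $U$ is the corresponding random propagator. Let $g(z_1,z_2)$ be the difference between the two values of $\bra2|\bE U|0\ket$.

Expansion in $H$ shows that $g$ is entire, with $|g|\leq2\re^{2|z_1|+|z_2|}$. Also, $|g|\leq\eps_0$ on $[-\frac16,\frac16]^2$. In a disc of large radius slit along $[-\frac16,\frac16]$, the harmonic measure of the slit is close to one throughout the unit disc. The two-constants theorem, applied in each variable, thus gives $|g|\leq C_\eta\eps_0^{1-\eta}$ on the unit bidisc for any $\eta\in(0,1)$.

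At $z_2=i\alpha/2$, the coefficient of $z_1^2$ in $g$ is $\int_{u<v}(1-\re^{-\alpha\Delta/2})$, where
$$
 \Delta(u,v):=|\gamma(v)-\gamma(u)|^2-|v-u| .
$$
Cauchy's estimate for the two values of $\alpha$ yields
$$
 \int_{u<v}(1-\re^{-\Delta/4})^2\leq C_\eta\eps_0^{1-\eta}.
$$
The integrand is at least $c[\Delta/2]$. The kernel $\Delta/2$ is symmetric and differs from $\min(u,v)$ by a kernel of rank at most $\nu+2$. Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\section{COLLISION MODELS FOR A SINGULAR ITO MATRIX}
\label{sec:sing}

Finite-level ancillas need not satisfy canonical commutation relations, so the preceding argument does not apply to them. Instead, we compare the modelled decay of one level with the exact decay of another by interference.

\begin{thm}\label{th:sing}
Suppose $\det\Omega=0$. Then every $(n,D)$ collision model on $[0,T]$ has
$$
 \eps\geq cD^{-3}\min(1,T^4n^{-3}).
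$$
\hfill$\square$
\end{thm}
\begin{proof}
Choose $a\in\mC^m\setminus\{0\}$ with $\Omega a=0$. Then $\kappa:=a^\rT\Omega\bar a=2a^*Va>0$. Scale $a$ so that $|a|\leq1$ and $\kappa\leq\frac14$. Take five levels $w,e,g,r,f$ (waiting, excited, ground, reference and failure), and put
$$
 L_j:=\bar a_j|g\ket\bra e|+a_j|e\ket\bra g| .
$$
Then $\cD$ has the single jump operator $\sqrt\kappa|g\ket\bra e|$. With $|\pm\ket:=(|e\ket\pm|r\ket)/\sqrt2$, let $\cL_0$ have no Hamiltonian and the jump operators $\sqrt\kappa$ times
$$
 |+\ket\bra w|,\quad |f\ket\bra-|,\quad |w\ket\bra+|,\quad |w\ket\bra g|,\quad |w\ket\bra r| .
$$
This system is admissible. Under $\cL_0$, the levels $w,e,g$ are left at rate $\kappa$, the level $r$ is left at rate $2\kappa$, and $f$ is absorbing.

Start from $|w\ket$. In the exact evolution, $e$ and $r$ decay at the same total rate. Every quantum jump trajectory therefore stays among $|w\ket,|+\ket,|g\ket$, and $f$ is never reached. Hence $\eps\geq p_f(T)$, where $p_f$ is the population of $f$ under the model. We can assume that $p_f(T)\leq\frac14$.

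The total population $q$ of $e,g,r$ satisfies $\dot q\leq\kappa(p_w-q)\leq\kappa(1-2q)$, so that $q\leq\frac12$. Since $p_f$ is nondecreasing, $p_w\geq\frac14$ at all times.

Consider a collision of length $h_i$, measure time from its beginning, and put $h:=\min(h_i,1)$. By linearity, it suffices to bound the increase of $p_f$ for a pure ancilla state $\psi$. Let $U(t)$ be the propagator of the interaction Hamiltonian on the product of the ancilla space with the span of $|e\ket,|g\ket$. The kernel
$$
 \Gamma(v,u):=\bra e\ox\psi|U(v)U(u)^\dagger|e\ox\psi\ket
$$
is Hermitian and has rank at most $2D$.

Expand the evolution in the jumps of $\cL_0$. All terms are completely positive. Retain only the term which starts in $w$, jumps to $|+\ket$ at time $u$, and next jumps to $f$ at time $v\leq h$. The ancilla is untouched before $u$. Its unnormalised vector after the second jump is
$$
 \tfrac\kappa2\re^{-\kappa v/2}\big(\bra e|U(v)U(u)^\dagger|e\ket-\re^{-\kappa(v-u)/2}\big)\psi .
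$$
Projecting onto $\psi$ and using $p_w\geq\frac14$, we find that $p_f$ increases during the collision by at least
$$
 c\int_{[0,h]^2}\big|\Gamma(v,u)-\re^{-\kappa|v-u|/2}\big|^2\rd u\rd v .
$$
Put $h':=\re^{\kappa h}-1$, $x:=(\re^{\kappa u}-1)/h'$ and $y:=(\re^{\kappa v}-1)/h'$. Then
$$
 \re^{\kappa(u+v)/2}\re^{-\kappa|v-u|/2}=1+h'\min(x,y).
$$
By Lemma~\ref{lem:rank} with $R=2D+1$, the increase is at least $ch^4D^{-3}$. Finally, $\sum_i\min(h_i,1)^4\geq\min(1,T^4n^{-3})$ by H\"older's inequality.
\end{proof}

The proof allows any interaction Hamiltonian supported on the levels $e,g$. The barrier therefore persists if the ancillas are coupled to arbitrary polynomials in the $L_j$. For fixed $D\geq D_0$, Theorems~\ref{th:up} and \ref{th:sing} match in both $T$ and $n$.

\section{CUBATURE FOR A NONSINGULAR ITO MATRIX}
\label{sec:cub}

If $\Omega\succ0$, the noise contains a classical Brownian component in every direction. As in the classical result of Hayakawa and Tanaka \cite{HT}, we will show that the exact moments lie in the relative interior of a convex set of attainable moments. The additional idea is that every noncommutative model is one term of a mixture which is classical.

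\begin{thm}\label{th:cub}
Suppose $\Omega\succ0$. For every integer $p\geq1$, there is a model on $[0,1]$, with an auxiliary space of finite dimension $D_p$ and piecewise constant $B$, whose moment series agrees with $\mu_*$ up to weight $2p+1$. Consequently, for all $T$ and $n$, there is an $(n,D_p)$ collision model with
$$
 \eps\leq C_pT^{p+1}n^{-p}.
$$
Both $D_p$ and $C_p$ depend only on $p$ and $\Omega$.\hfill$\square$
\end{thm}
\begin{proof}
Let $\fA$ be the algebra of series in $\tau,x_j,y_j$, truncated above weight $2p+1$ and regarded as a finite-dimensional real vector space. Let $\cC\subset\fA$ consist of the moment series of finite-level models for which $B$ is piecewise constant and $B_1,\ldots,B_m$ commute on each piece. Matrices on different pieces need not commute. Direct sums show that $\cC$ is convex. By the Lie product formula, its closure $\overline\cC$ contains the moment series of every finite-level model with piecewise constant $B$.

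For Hermitian $\Xi$, let $\Sigma_\Xi$ be the automorphism of $\fA$ which fixes $x_j,y_j$ and sends $\tau$ to $\tau+\fd_\Xi$. Then $\Sigma_\Xi\Sigma_{\Xi'}=\Sigma_{\Xi+\Xi'}$. A polygonal path $\omega$ in $\mR^m$ is a model with a one-dimensional auxiliary space. We denote its moment series by $\mu(\omega)\in\cC$, so that $\mu_*=\Sigma_\Omega\mu(0)$.

\emph{Step 1: adding noise.} We claim that
\begin{equation}\label{inv}
 \Sigma_\Xi(\overline\cC)\subset\overline\cC\qquad\text{if }\Xi\succeq0 .
\end{equation}
Choose vectors $v_j$ with $\bra v_j|v_k\ket=\Xi_{jk}$ and a unit vector $|0\ket$ orthogonal to them. Put $B_j':=|v_j\ket\bra0|+|0\ket\bra v_j|$. Divide each piece of a given model into short intervals. On an interval of length $h$, add $h^{-1/2}B'$ to $B$, acting on a fresh ancilla in the state $|0\ket$. After this ancilla is traced out, the propagator of (\ref{mu}) over the interval is
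$$
 1+h(\tau+\fd_\Xi+\cG(B))+O(h^{3/2}).
$$
As $h\to0$, the moment series converges to $\Sigma_\Xi\mu$. This proves (\ref{inv}), and in particular $\mu_*\in\overline\cC$.

Now let $\phi$ be a real affine functional which is nonnegative on $\overline\cC$ and vanishes at $\mu_*$. We will show that it vanishes on $\cC$.

\emph{Step 2: classical paths.} Choose $s>0$ with $\Xi:=\Omega-s^2I_m\succeq0$. Let $b$ be a standard Brownian motion in $\mR^m$, and define $\mu(sb+\omega)$ by Stratonovich integration. Conversion to Ito form gives
$$
 \bE\,\Sigma_\Xi\mu(sb+\omega)=\Sigma_\Xi\Sigma_{s^2I_m}\mu(\omega)=\Sigma_\Omega\mu(\omega).
$$
By polygonal approximation and (\ref{inv}), the random variable $\phi(\Sigma_\Xi\mu(sb))$ is nonnegative. Its mean is $\phi(\mu_*)=0$, so it vanishes almost surely. By the Cameron-Martin theorem, so does $\phi(\Sigma_\Xi\mu(sb+\omega))$ for every polygonal $\omega$ starting at zero. Taking expectations, we obtain
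\begin{equation}\label{class}
 \phi(\Sigma_\Omega\mu(\omega))=0 .
\end{equation}

\emph{Step 3: noncommutative models.} Take a model with moment series $\mu\in\cC$. Before each piece, apply to the ancilla a unitary matrix which is diagonal in a common eigenbasis of the $B_j$ on that piece, with entries $\pm1$. Such insertions amount to conjugating the later matrices. Each of the finitely many choices of signs thus gives an element of $\cC$, and one of them is $\mu$.

Averaging over all the choices removes the off-diagonal entries of the ancilla state before each piece. On a diagonal entry, left and right multiplication by $B_j$ are multiplication by the same eigenvalue. Passage from one eigenbasis to the next is described by the probabilities $|\bra\psi'|\psi\ket|^2$. The average is therefore a convex combination of series $\mu(\omega)$.

The functional $\phi\circ\Sigma_\Omega$ vanishes on this average by (\ref{class}), and is nonnegative on each of its terms by (\ref{inv}). Hence $\phi(\Sigma_\Omega\mu)=0$ for all $\mu\in\cC$.

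\emph{Step 4: the relative interior.} By (\ref{inv}), the invertible linear map $\Sigma_\Omega$ sends the affine hull of $\cC$ into itself. The dimension is finite, so it sends this hull onto itself. By Step 3, $\phi$ vanishes on the whole hull. Thus $\overline\cC$ has no nontrivial supporting hyperplane at $\mu_*$, and $\mu_*$ lies in its relative interior. The latter is contained in $\cC$ \cite[Theorems 6.3, 11.6]{R}.

This proves the first assertion. The resulting matrices $B_j$ are bounded, so the rescaled model has error at most $C_ph^{p+1}$ for $h\leq1$. The error bound follows from (\ref{tele}), and is trivial for $h>1$.
\end{proof}

\section{CONCLUSION}
\label{sec:conc}

We have determined the optimal order of system-independent finite models of a quantum Wiener process, measured by the reduced dynamics of bounded finite-level systems with an arbitrary Lindblad drift. For linearly coupled oscillators, it is three, exactly in the vacuum and up to a logarithm in other Gaussian white noise states. Orthogonal expansions, including the QKL expansion, have order at most one. For collision models, the optimal order is three when the Ito matrix is singular and is unbounded otherwise.

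Except for Theorem~\ref{th:ham}, the lower bounds use systems with dissipation of their own, and we do not determine the optimal order of general models for purely Hamiltonian drifts. The error bounds do not cover unbounded coupling operators, output fields, or the quadratic-exponential functionals of \cite{VPJ19}. Theorem~\ref{th:cub} is an existence result and gives no estimate of the ancilla dimension as the temperature tends to zero.

\end{document}
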